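# The Inverted Polya Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A Polya tree (PT) builds a random density from independent levels of beta variables, and the levels stay independent a posteriori. The price is a fixed partition, at whose boundaries the density jumps. The rubbery PT softens these jumps by making the variables within a level dependent. We show that such dependence allows the partition to be discarded, provided the tree is turned upside down. For positive integers $\alpha_m$ with $\sum_m\alpha_m^{-1}<\infty$, we construct a prior on densities on the $d$-dimensional torus that is exactly translation invariant, has at every point the law of a PT density with parameters $\alpha_m$, and has independent levels before and after sampling. Its densities are $C^k$ if $\sum_m2^{km/d}\alpha_m^{-1/2}<\infty$. The likelihood has no normalizing constant. Given latent hyperparameters, each level is a Gaussian process with an explicit skew-Gaussian update. The posterior is $L^1$ consistent at every density of finite entropy. For $\alpha_m\asymp2^{m/d}$ it attains the minimax Kullback–Leibler rate, with no logarithmic factor, over every anisotropic Hölder ball of periodic densities bounded away from zero.

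Key words: Bayesian nonparametrics, Gaussian process, minimax adaptation, Polya tree, Riesz product, tail free process.

## 1 Introduction

The Dirichlet process of Ferguson (1973) has an explicit posterior, but its realizations are discrete. The Polya tree (PT) of Ferguson (1974) and Lavine (1992) keeps an explicit posterior and can produce densities. On the unit interval its density is

$$f(x)=\prod_{m\ge1}2Y_m(x),\qquad Y_m(x)\sim\mathrm{Be}(\alpha_m,\alpha_m),\tag{1}$$

where $Y_m(x)$ is the conditional probability of the $m$th binary digit of $x$ given the preceding digits. The levels $Y_1,Y_2,\ldots$ are independent, which is the tail free property. The product needs no normalization, so each level is updated separately. However, the random density and its posterior mean jump at the dyadic points, and inference depends on where those points were placed.

Several remedies have been proposed. Lavine (1992) and Hanson and Johnson (2002) mix over partitions, Paddock et al. (2003) jitter them, and Randrianarisoa (2022) averages shifted trees. In each case the posterior no longer factors over the levels. The logistic Gaussian process (Lenk, 1988) is smooth and has no partition, but its likelihood contains a random normalizing integral; see Adams et al. (2009) for the resulting difficulties.

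Nieto-Barajas and Müller (2012) took a different route. Their rubbery Polya tree (rPT) keeps the beta marginals and the independence between levels, and lets the branching probabilities within a level be dependent. Posterior estimates become smoother. The partition remains, and the authors regard the model as useful only in one dimension. Can within-level dependence remove the partition entirely?

It cannot do so for any tree of partitions (Proposition 1). It can once the order of conditioning is reversed. Let $Y_m(x)$ be the conditional probability of the $m$th digit given the *following* digits. Those digits confine $x$ to $2^m$ equally spaced points of the circle, rather than to an interval. The only constraint on a level is then

$$Y_m(x)+Y_m(x+2^{-m})=1.$$

This constraint singles out no location, and smooth functions can satisfy it. Each level now has a continuum of nodes, so the dependence introduced in the rPT is indispensable.

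We call the resulting prior the inverted Polya tree (iPT). It is defined on the $d$-dimensional torus, for positive integers $\alpha_m$ with $\sum_m\alpha_m^{-1}<\infty$, and it does not depend on the sample size. We prove the following.

1. The prior is translation invariant, and $f(x)$ has the law (1) at every $x$. The density is continuous if and only if $\sum_m\alpha_m^{-1/2}<\infty$, and it is $C^k$ if $\sum_m2^{km/d}\alpha_m^{-1/2}<\infty$ (Theorem 1).
2. The levels are independent a posteriori and, given their hyperparameters, have explicit updates. All predictive densities are continuous, even for the usual choice $\alpha_m\asymp m^2$ (Theorem 2).
3. The posterior is $L^1$ consistent at every density of finite entropy (Theorem 3).
4. If $\alpha_m\asymp4^{sm/d}$, the posterior attains the exact minimax rate for periodic densities bounded away from zero, for all Hölder exponents $\beta_1,\ldots,\beta_d>(s-1/2)_+$ at once (Theorem 4).

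We know of no earlier prior with large support that combines independent PT levels with smooth densities and translation invariance. Theorem 4 shows that this structure costs nothing in rate. The rates of Castillo and Mismer (2021) and Castillo and Randrianarisoa (2022) for adaptive PTs cover smoothness at most one. Randrianarisoa (2022) covers any smoothness and needs no periodicity, but works in one dimension, with a logarithmic loss and a prior that depends on the sample size. Outside the PT family, Shen et al. (2013) adapt to anisotropy with a logarithmic loss. Exact rates are obtained by Gao and Zhou (2016) in one dimension, and by Norets and Petterson (2026) when the relative smoothness of the coordinates is known.

Several ingredients are borrowed. Deterministic products of the type used here generalize Riesz products, and appear in ergodic theory as $g$-measures and $G$-measures (Keane, 1972; Brown and Dooley, 1991). A single factor is a symmetry modulation in the sense of Azzalini and Capitanio (2003) and Jupp et al. (2016). The update of one level is the probit conjugacy of Durante (2019) and Benavoli et al. (2020). Beta marginals are obtained by a probit counterpart of the logistic-beta process of Lee et al. (2024).

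Section 2 defines the prior and Section 3 gives its properties. Section 4 treats posterior inference, Section 5 proves the rate, and Section 6 discusses limitations.

Throughout, $\mathbb T=(\mathbb R/\mathbb Z)^d$, integrals over $\mathbb T$ are with respect to Lebesgue measure, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb T)$. We write $\mathcal K$ for Kullback–Leibler divergence and $\mathrm{kl}(y,y')$ for its value between Bernoulli laws. The standard normal cdf is $\Phi$, and $\psi=(\log\Phi)'$. Recall that $-1<\psi'<0$ and that $\psi'(x)\to-1$ as $x\to-\infty$. By Taylor's formula in $y$,

$$\mathrm{kl}(\Phi(x),\Phi(y))\le(x-y)^2/2.\tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line and never depend on the level $m$ or the sample size $n$.

## 2 The Inverted Polya Tree

### 2.1 Levels without a partition

Write each $m\ge1$ as $m=qd+l$, with $q\ge0$ and $1\le l\le d$. The letters $q$ and $l$ always have this meaning. Let $h_m=2^{-q-1}e_l$, where $e_l$ is the $l$th coordinate vector, and put

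$$G_0=\{0\},\qquad G_m=G_{m-1}\cup(G_{m-1}+h_m),\qquad A_mg=2^{-m}\sum_{h\in G_m}g(\cdot+h).$$

Then $G_m$ is a subgroup of $\mathbb T$ of order $2^m$, and $A_m=A_mA_{m-1}$.

A real function $u$ is *of level $m$* if it is $G_{m-1}$-periodic and $u(\cdot+h_m)=-u$. For continuous $u$ this means that its Fourier spectrum lies in

$$\Lambda_m=\{2^qk:\ k\in\mathbb Z^d,\ k_1,\ldots,k_{l-1}\text{ even},\ k_l\text{ odd}\}.$$

If $u$ is of level $m$ and $g$ is $G_m$-periodic, then $A_m(ug)=0$. Functions of level greater than $m$ are $G_m$-periodic.

Every density $f^\star$ has branching functions $Y_m^\star=A_{m-1}f^\star/(2A_mf^\star)$, with $0/0=1/2$. The function $Y_m^\star-1/2$ is of level $m$. To interpret it, fix a Borel set containing one point of each coset of $G_m$. Write $X\sim f^\star$ as $O+h$, with $O$ in that set and $h\in G_m$. Let $\sigma=1$ if $h\in G_{m-1}$ and $\sigma=-1$ otherwise. Then

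$$\Pr(\sigma=1\mid O)=Y_m^\star(O),\qquad u(X)=\sigma u(O)\quad\text{for }u\text{ of level }m.\tag{3}$$

Conditioning on $O$ gives, for $G_{m-1}$-periodic $g$,

$$\int f^\star g=\int f^\star\{Y_m^\star g+(1-Y_m^\star)g(\cdot+h_m)\}.\tag{4}$$

Conversely, branching functions can be chosen freely. Let $\mathbb B$ be the separable Banach space of sequences $w=(w_m)$, with $w_m$ continuous and of level $m$, such that $\|w\|_{\mathbb B}^2=\sum_m\|w_m\|_\infty^2<\infty$.

**Lemma 1** *Let $w,w'\in\mathbb B$.*

*(i) The functions $f_w^M=\prod_{m\le M}2\Phi(w_m)$ are densities, and converge in $L^2$ to a density $f_w$.*

*(ii) Let $\int f^\star\log f^\star<\infty$ and put $\mathcal K_m(u)=\int f^\star\,\mathrm{kl}(Y_m^\star,\Phi(u))$. Then $\mathcal K(f^\star,f_w)\le\sum_m\mathcal K_m(w_m)$ and $\sum_m\mathcal K_m(0)=\int f^\star\log f^\star$.*

*(iii) $\|f_w-f_{w'}\|_1\le\|w-w'\|_{\mathbb B}$.*

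*Proof.* (i) The function $u_m=2\Phi(w_m)-1$ is of level $m$, and $|u_m|\le|w_m|$. Hence $A_m(1+u_m)=1$ and $A_m[(1+u_m)^2]\le1+\|w_m\|_\infty^2$. By induction,

$$A_Mf_w^M=1,\qquad A_M[(f_w^M)^2]\le\exp\Big(\sum_{m\le M}\|w_m\|_\infty^2\Big).$$

The same argument applies to $g=\prod_{M<m\le N}(1+u_m)$, which is $G_M$-periodic. Therefore

$$\|f_w^N-f_w^M\|^2=\int(g-1)^2A_M[(f_w^M)^2]\le e^{\|w\|_{\mathbb B}^2}\Big\{\exp\Big(\sum_{m>M}\|w_m\|_\infty^2\Big)-1\Big\}\to0.$$

(ii) We have $f^\star=A_Mf^\star\prod_{m\le M}2Y_m^\star$. By (4),

$$\mathcal K(f^\star,f_w^M)=\sum_{m\le M}\mathcal K_m(w_m)+\int A_Mf^\star\log A_Mf^\star.$$

For integrable $g$ we have $A_Mg\to\int g$ in $L^1$, since this holds for continuous $g$ and $A_M$ is a contraction. The last integrand thus tends to zero in measure. It lies between $-1$ and $A_M(f^\star\log f^\star)$, so it is uniformly integrable and its integral tends to zero. Lower semicontinuity of $\mathcal K$ gives the inequality, and $w=0$ gives the identity.

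(iii) The branching functions of $f_w^M$ are $\Phi(w_m)$ for $m\le M$ and $1/2$ afterwards. Apply (ii) to $f^\star=f_w^M$, use (2) and Pinsker's inequality, and let $M\to\infty$. $\diamond$

### 2.2 The iPT model

The next lemma reconciles Gaussian levels with beta marginals. The integral identity in its proof is that of Owen (1956).

**Lemma 2** *Let $\alpha\ge1$ be an integer. Put $\lambda=\alpha+\sum_{i<\alpha}t_i^2$, where $t\in[0,1]^{\alpha-1}$ has density proportional to $\lambda^{-1/2}\prod_i(1+t_i^2)^{-1}$. Then $\alpha\le\lambda<2\alpha$, and $\Phi(\lambda^{-1/2}Z)\sim\mathrm{Be}(\alpha,\alpha)$ for an independent standard normal $Z$.*

*Proof.* Comparing values at zero and derivatives shows that

$$\Phi(x)\Phi(-x)=\frac1\pi\int_0^1\frac{e^{-x^2(1+t^2)/2}}{1+t^2}\,dt.$$

If $Y\sim\mathrm{Be}(\alpha,\alpha)$, the density of $\Phi^{-1}(Y)$ is proportional to $\{\Phi(x)\Phi(-x)\}^{\alpha-1}e^{-x^2/2}$, and so to $\int e^{-\lambda x^2/2}\prod_i(1+t_i^2)^{-1}dt$. This is the stated mixture. $\diamond$

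For $j\in\mathbb N_0^d$ write $|j|=j_1+\cdots+j_d$, and order these indices coordinatewise. Divide $\Lambda_m$ into the bands

$$S_{m,j}=\{2^qk\in\Lambda_m:\ \lfloor\log_2\max(|k_r|,1)\rfloor=j_r\text{ for }r=1,\ldots,d\}.$$

The size $N_{m,j}$ of a band lies between $2^{|j|}$ and $3^d2^{|j|}$. Let $Z_{m,j}$ be independent centered Gaussian processes with covariance

$$N_{m,j}^{-1}\sum_{k\in S_{m,j}}\cos\{2\pi k\cdot(x-y)\}.$$

Thus $Z_{m,j}$ is a stationary trigonometric polynomial of level $m$ with unit variance. Its coordinates in a real orthonormal basis for the band are independent $\mathrm N(0,1/N_{m,j})$ variables.

The unit variance of a level is shared among the bands by a cutoff $J\in\mathbb N_0^d$ and a damping parameter $\nu\in\mathbb N_0$. Put $\bar v_j=(1+|j|)^{-2d-4}$ and

$$v_j=\min\{\bar v_j,\ 2^{|J-j|^2-\nu}\}\quad(0\ne j\le J),\qquad v_0=1-\sum_{0\ne j\le J}v_j.$$

At most $(1+t)^{d-1}$ indices have $|j|=t$, so $1/2\le v_0\le1=\bar v_0$.

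**Definition 1** Let $\alpha_m$ be positive integers with $\sum_m\alpha_m^{-1}<\infty$. Independently for each $m$, draw $\theta_m=(\lambda,J,\nu)$, where $\lambda$ follows Lemma 2 with $\alpha=\alpha_m$ and, independently, $(J,\nu)$ has probabilities proportional to $\exp(-2^{|J|}-\nu)$. Set

$$W_m=\lambda^{-1/2}\sum_{j\le J}v_j^{1/2}Z_{m,j},\qquad Y_m=\Phi(W_m),\qquad f=\prod_{m\ge1}2Y_m,$$

where the product means the lower limit of its partial products. We say that $f$ has an *inverted Polya tree prior*.

We write $\Pi$ for the prior, $\mathrm E$ for prior expectation, and $\Pi_m$ for the law of $(\theta_m,W_m)$.

### 2.3 Finite tree

Stop the product at level $M$ and restrict it to the grid $G_M$. The cosets of $G_{M-1},G_{M-2},\ldots,G_0$ form a binary tree of partitions of this grid. The probabilities $2^{-M}f_W^M(x)$, $x\in G_M$, are tail free for that tree, with beta branching probabilities that are dependent within levels. In this sense a finite iPT is a rubbery tree built on residue classes instead of intervals. As $M$ grows, new levels are added at the root instead of at the leaves.

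## 3 Prior properties and centering

**Theorem 1** *Let $f$ have an iPT prior.*

*(i) Almost surely $f$ is a density. For every $t\in\mathbb T$, $f(\cdot+t)$ has the same law as $f$.*

*(ii) For every $x$, the variables $Y_m(x)$ are independent $\mathrm{Be}(\alpha_m,\alpha_m)$. Hence $f(x)$ has the PT law (1), and $\mathrm Ef(x)=1$.*

*(iii) If $\sum_m2^{km/d}\alpha_m^{-1/2}<\infty$ for an integer $k\ge0$, then $f$ is a.s. strictly positive and of class $C^k$.*

*(iv) If $\sum_m\alpha_m^{-1/2}=\infty$, then $f$ is a.s. essentially unbounded.*

*Proof.* The function $Z_{m,j}(2^{-q}x)$ is a trigonometric polynomial of degree below $2^{j_r+1}$ in $x_r$. By Bernstein's inequality its supremum norm is at most twice its largest absolute value on a grid of $C2^{|j|}$ points. Hence $\mathrm E\|Z_{m,j}\|_\infty^2\le C(1+|j|)$, and Minkowski's inequality gives

$$\mathrm E\|W_m\|_\infty^2\le\alpha_m^{-1}\,\mathrm E\Big(\sum_j\bar v_j^{1/2}\|Z_{m,j}\|_\infty\Big)^2\le C\alpha_m^{-1}.\tag{5}$$

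So $W=(W_m)\in\mathbb B$ a.s.

Given $\theta_m$, we have $W_m(x)\sim\mathrm N(0,1/\lambda)$. Lemma 2 gives the beta marginals. For integers $p\ge1$,

$$\mathrm E\{2Y_m(x)\}^p=\prod_{i=0}^{p-1}\frac{2\alpha_m+2i}{2\alpha_m+i}\le e^{p^2/(4\alpha_m)}.\tag{6}$$

For fixed $x$, the martingale $f_W^M(x)$ therefore converges a.s. and in every $L^p(\Pi)$. By Fubini's theorem, $f$ a.s. equals the density $f_W$ almost everywhere. The $W_m$ are independent and stationary. This proves (i) and (ii).

For (iii), Bernstein's inequality and $\mathrm E2^{k|J|}<\infty$ give $\mathrm E\|W_m\|_{C^k}\le C2^{qk}\alpha_m^{-1/2}$. So $\sum_m\|W_m\|_{C^k}<\infty$ a.s. Since $\log2\Phi$ is smooth and vanishes at zero, $\sum_m\log2\Phi(W_m)$ converges in $C^k$.

For (iv), the orthogonal series $S=\sum_mW_m$ converges in $L^2(\mathbb T)$, and $|\log f-\psi(0)S|\le\|W\|_{\mathbb B}^2/2$ almost everywhere. It suffices to show that $S$ is not bounded above. As in Lemma 1, each $g_m=\prod_{m<i\le M}(1+\operatorname{sign}W_i)$ is a density. Averaging over the groups gives

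$$\operatorname{ess\,sup}S\ge\int Sg_0=\sum_{m\le M}\int|W_m|g_m.$$

Given the levels above $m$, the $m$th term has mean $\mathrm E|W_m(0)|\ge c\alpha_m^{-1/2}$ and second moment at most $\alpha_m^{-1}$. The centered terms are thus uncorrelated. The sum has bounded variance, and its mean tends to infinity with $M$. $\diamond$

To center the prior on $\mathbb R^d$ at a product density $f_0$, let $F_0$ be the vector of marginal cdfs and use $f_0(x)f(F_0(x))$. Its prior mean is $f_0$. The results below transfer through $F_0$, with the assumptions imposed on the density of $F_0(X)$.

Two short propositions explain why the tree has to be inverted. The first is a version, for arbitrary Borel cells, of the discontinuity noted by Ferguson (1974).

**Proposition 1** *Let $P$ be tail free on $\mathbb T$ or $\mathbb R^d$, for a sequence of nested finite Borel partitions that generates the Borel sets. If $P$ a.s. has a continuous, strictly positive density, then $P$ is not random.*

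*Proof.* Let $P'$ be an independent copy, and put $P''=\sum_BP'(B)P(\cdot\mid B)$, summing over the non-null cells of level $m$. Since the levels are independent, $P''$ has the law of $P$. So $dP''/dP$ has a continuous version, and it takes finitely many values. By connectedness it equals one. Hence $P(B)=P'(B)$ a.s. for every cell $B$. $\diamond$

Call a pair of $\sigma$-fields a *binary split* if the larger is generated by the smaller and one further set, and the two differ. Null sets are ignored.

**Proposition 2** *On the circle, consider a chain of rotation invariant $\sigma$-fields, indexed by consecutive integers, in which successive members form binary splits. If the chain generates the Borel sets and has trivial intersection, then it consists of the $\sigma$-fields of $G_m$-periodic sets, $m\ge0$.*

*Proof.* The $L^2$ space of an invariant $\sigma$-field is closed and translation invariant, so it is spanned by characters. These form a group, so the $\sigma$-field is generated by $e^{2\pi iNx}$ for some integer $N\ge0$. A strictly smaller one corresponds to a multiple $N'$ of $N$. Given the smaller field, $e^{2\pi iNx}$ is uniform on $N'/N$ values, or on the whole circle if $N'=0$. A binary split therefore forces $N'=2N>0$. An integer can be halved only finitely often, so the chain has a largest member, which must have $N=1$. Trivial intersection makes the chain infinite. $\diamond$

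## 4 Posterior inference

### 4.1 Updating the inverted Polya tree

Let $\mathbf x=(x_1,\ldots,x_n)$ be a sample from $f$. Given $\theta_m$, let $k_m(x,y)$ be the covariance of $W_m$. Write $\mathbf k_m(x)=(k_m(x,x_i))_{i\le n}$ and $\Gamma_m=I_n+(k_m(x_i,x_{i'}))_{i,i'\le n}$. Let $\Phi_n(\Gamma)$ be the probability that all coordinates of a $\mathrm N(0,\Gamma)$ vector are positive.

**Theorem 2** *Under an iPT prior the following hold for every sample.*

*(i) The pairs $(\theta_m,W_m)$ are independent a posteriori. The posterior of $\theta_m$ is proportional to $\Phi_n(\Gamma_m)$ times its prior.*

*(ii) Given $\theta_m$ and $\mathbf x$, the process $W_m$ has the law of $U+\mathbf k_m(\cdot)^\top\Gamma_m^{-1}T$. Here $T$ is $\mathrm N(0,\Gamma_m)$ conditioned on the positive orthant, and $U$ is an independent centered Gaussian process with covariance $k_m(x,y)-\mathbf k_m(x)^\top\Gamma_m^{-1}\mathbf k_m(y)$.*

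*(iii) The marginal density of the sample is $\prod_mp_m(\mathbf x)$, where*

$$p_m(\mathbf x)=2^n\,\mathrm E\,\Phi_n(\Gamma_m),\qquad-\frac n{2\alpha_m}\le\log p_m(\mathbf x)\le\frac{n^2}{4\alpha_m}.\tag{7}$$

*The predictive density $\prod_m\{p_m(\mathbf x,x)/p_m(\mathbf x)\}$ is strictly positive and jointly continuous in $(\mathbf x,x)$. Translating the data translates the posterior.*

*Proof.* Put $\mathcal L_m=\prod_i2\Phi(W_m(x_i))$ and $p_m=\mathrm E\mathcal L_m$. Hölder's inequality and (6) give the upper bound in (7). By symmetry and (2),

$$-\mathrm E\log2Y_m(x)=\mathrm E\,\mathrm{kl}(1/2,Y_m(x))\le1/(2\alpha_m),\tag{8}$$

so Jensen's inequality gives the lower bound. Each $p_m$ is continuous, and $\sum_m\log p_m$ converges uniformly.

By (6), $\prod_{m\le M}\mathcal L_m\to\prod_if(x_i)$ in $L^1(\Pi)$. For a bounded function $g$ of the first $M$ levels, it follows that

$$\mathrm E\Big[g\prod_if(x_i)\Big]=\mathrm E\Big[g\prod_{m\le M}\mathcal L_m\Big]\prod_{m>M}p_m.$$

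So the marginal density is $\prod_mp_m$, and the posterior is the product of the measures $(\mathcal L_m/p_m)\,d\Pi_m$.

Following Albert and Chib (1993), let $T_i$ be $W_m(x_i)$ plus an independent standard normal variable. Then $2^{-n}\mathcal L_m$ is the conditional probability, given $W_m$, that every $T_i$ is positive. Updating level $m$ therefore means conditioning on that event. Given $\theta_m$, the pair $(W_m,T)$ is Gaussian and $T\sim\mathrm N(0,\Gamma_m)$. Regressing $W_m$ on $T$ gives (ii) and the remaining formulas. The last claim follows from stationarity. $\diamond$

For example, the predictive density after one observation is

$$\prod_{m\ge1}\Big\{1+\frac2\pi\,\mathrm E\arcsin\frac{k_m(x,x_1)}{1+k_m(x_1,x_1)}\Big\}.$$

In any dimension, a level enters the marginal likelihood only through $n\times n$ kernel matrices. There are no cells to track and no integral over the sample space. By (7), omitting the levels beyond $M$ changes the log marginal likelihood by at most $n^2\sum_{m>M}\alpha_m^{-1}$.

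### 4.2 Consistency

**Theorem 3** *Let $X_1,X_2,\ldots$ be i.i.d. from a density $f^\star$ on $\mathbb T$ with $\int f^\star\log f^\star<\infty$. Under any iPT prior, $\Pi(\|f-f^\star\|_1>\epsilon\mid X_1,\ldots,X_n)\to0$ a.s. for every $\epsilon>0$.*

*Proof.* By Theorem 2 of Ghosal et al. (1999), two conditions suffice. First, $\Pi(\mathcal K(f^\star,f)<\epsilon)>0$ for all $\epsilon>0$. Second, for all $\delta,\gamma>0$ there are sets of densities whose complements have prior mass exponentially small in $n$, and whose $L^1$ covering numbers at radius $\delta$ are at most $e^{n\gamma}$ for large $n$.

For the first condition we argue level by level, as Lavine (1994) does for the PT. By (8), $\mathrm E\mathcal K_m(W_m)\le\mathcal K_m(0)+1/(2\alpha_m)$, which is summable by Lemma 1. So for large $M$, $\sum_{m>M}\mathcal K_m(W_m)<\epsilon/2$ with positive probability.

For $m\le M$, truncate $\Phi^{-1}(Y_m^\star)$ to $[-B,B]$. The result $u$ is of level $m$, and $\mathcal K_m(u)\le-\log\Phi(B)$. The Fejér means of $u$ are bounded by $B$, have spectrum in $\Lambda_m$, and converge to $u$ in measure. Hence $\mathcal K_m$ takes arbitrarily small values at trigonometric polynomials of level $m$. Every such polynomial is in the support of $W_m$, and $\mathcal K_m$ is continuous for the supremum norm. Independence and Lemma 1(ii) give the first condition.

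For the second, let $\bar W_m=\alpha_m^{-1/2}\sum_j\bar v_j^{1/2}Z_{m,j}$. By (5), $\bar W$ is a centered Gaussian element of $\mathbb B$. Fix $\eta>0$. For large $n$, the construction in Theorem 2.1 of van der Vaart and van Zanten (2008) gives a closed, symmetric, convex set $B_n\subset\mathbb B$ that is covered by $e^{12n\eta^2}$ balls of radius $3\eta$ and satisfies $\Pr(\bar W\notin B_n)\le e^{-2n\eta^2}$.

Given all the $\theta_m$, the element $W$ is centered Gaussian, and adding an independent Gaussian element produces the law of $\bar W$. Anderson's inequality gives $\Pi(W\notin B_n)\le e^{-2n\eta^2}$. By Lemma 1(iii), the sets $\{f_w:w\in B_n\}$ satisfy the second condition when $\eta$ is small. $\diamond$

## 5 Rates of convergence

Let $\beta\in(0,\infty)^d$ and $b>1$. Denote by $\mathcal F(\beta,b)$ the set of densities on $\mathbb T$ with values in $[1/b,b]$ whose restriction to each line parallel to $e_r$ has Hölder norm of order $\beta_r$ at most $b$, for $r=1,\ldots,d$. This norm is the maximum of the supremum norms of the derivatives of order below $\beta_r$ and the Hölder constant of the highest of them. Put

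$$1/\bar\beta=\sum_r1/\beta_r,\qquad\epsilon_n=n^{-\bar\beta/(2\bar\beta+1)}.$$

No estimator has worst-case squared Hellinger risk of smaller order than $\epsilon_n^2$ over this class (see Birgé, 1986). The same then holds for Kullback–Leibler risk. We write $\mathrm E^\star$ for expectation over an i.i.d. sample $\mathbf X=(X_1,\ldots,X_n)$ from $f^\star$.

**Theorem 4** *Let $\Pi$ be an iPT prior with $\alpha_m\asymp4^{sm/d}$ for some $s>0$. For every $b>1$ and every $\beta\in(0,\infty)^d$ with $\min_r\beta_r>s-1/2$, there is a constant $C$ such that, for all $n$,*

$$\sup_{f^\star\in\mathcal F(\beta,b)}\mathrm E^\star\int\mathcal K(f^\star,f)\,d\Pi(f\mid\mathbf X)\le C\epsilon_n^2.$$

By convexity the predictive density satisfies the same risk bound. By Markov's inequality the posterior contracts at rate $\epsilon_n$ in Hellinger distance. The choice $s=1/2$ gives continuous densities and covers every $\beta$. The choice $s>k$ gives $C^k$ densities.

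In the rest of this section, constants depend only on $d$, $\beta$, $b$ and the sequence $(\alpha_m)$. We write $Qg=\int g\,dQ$, and $\hat\Pi_m$ for the posterior of level $m$.

### 5.1 Reduction to single levels

Let $w_m^\star=\Phi^{-1}(Y_m^\star)$. Lemma 1(ii) and (2) bound the risk in Theorem 4 by

$$\frac b2\sum_m\mathcal R_m,\qquad\mathcal R_m=\mathrm E^\star\hat\Pi_m\|W_m-w_m^\star\|^2.\tag{9}$$

When the level is fixed, we write $W=W_m$ and $w=w_m^\star$, and let $w_{(j)}$ be the part of $w$ with spectrum in $S_{m,j}$.

Each $A_mf^\star$ belongs to $\mathcal F(\beta,b)$, and $Y_m^\star$ stays at least $1/(2b^2)$ away from $0$ and $1$. So $w$ is bounded by a constant $B$, and its Hölder norms along lines are bounded uniformly in $m$.

For an integer $T\ge1$, let $V_{r,T}$ be the de la Vallée-Poussin operator with Fourier multiplier $\min\{1,(2-|k_r|/T)_+\}$. Its norm on bounded functions is at most $3$, and Jackson's theorem gives

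$$\|w-V_{r,T}w\|_\infty\le CT^{-\beta_r}.\tag{10}$$

Every $k\in S_{m,j}$ has $|k_r|\ge2^{q+j_r}$ if $r=l$ or $j_r\ge1$. Consequently

$$\|w_{(j)}\|\le C2^{-(q+j_r)\beta_r}\quad\text{if }r=l\text{ or }j_r\ge1,\tag{11}$$

$$\|w\|\le C2^{-q\beta_l},\qquad\sum_{j\not\le J}\|w_{(j)}\|^2\le C\sum_r4^{-(q+J_r)\beta_r}.\tag{12}$$

We also need a crude bound. Jensen's inequality in $x$ gives $\Pi_m\exp(\alpha_m\|W\|^2/4)\le\sqrt2$. By (7), $d\hat\Pi_m/d\Pi_m\le e^{2n}$. A second use of Jensen's inequality yields, for every sample,

$$\hat\Pi_m\|W\|^2\le12n/\alpha_m.\tag{13}$$

By (12) and (13), the sum in (9) is at most $Cn$, so we may assume that $n$ is large. They also give an $M_n\le C\log n$ such that

$$\sum_{m>M_n}\mathcal R_m\le C/n.\tag{14}$$

### 5.2 Prior mass

**Lemma 3** *For $m\le M_n$ there are laws $Q_m$ for $(\theta_m,W_m)$, concentrated on $\{2^{|J|}\le Cn\epsilon_n^2\}$, such that the numbers*

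$$\rho_m=Q_m\|W_m-w_m^\star\|^2+n^{-1}\mathcal K(Q_m,\Pi_m)$$

*satisfy $\sum_{m\le M_n}\rho_m\le C\epsilon_n^2$.*

*Proof.* We choose one value of $(J,\nu)$, and let $Q_m$ be proportional to $e^{-n\|W-w\|^2}d\Pi_m$ restricted to that value. Then $n\rho_m$ is minus the logarithm of the normalizing constant. With $\tau_j=v_j/(\lambda N_{m,j})$, Gaussian integration gives

$$n\rho_m\le C+2^{|J|}+\nu+n\sum_{j\not\le J}\|w_{(j)}\|^2+\sup_{\alpha_m\le\lambda\le2\alpha_m}\sum_{j\le J}\Big\{\frac{N_{m,j}}2\log(1+2n\tau_j)+\frac{n\|w_{(j)}\|^2}{1+2n\tau_j}\Big\}.\tag{15}$$

Let $L_r=\lceil\beta_r^{-1}\log_2(1/\epsilon_n)\rceil$, so that $2^{-L_r\beta_r}\asymp\epsilon_n$ and $2^{|L|}\asymp n\epsilon_n^2$. Put $\beta_*=\min_r\beta_r$ and $\kappa=(2s-1)_+/\beta_*$. By hypothesis $\kappa<2$.

If $q\ge L_l$, take $J=0$ and $\nu=0$. Then $n\rho_m\le C\log n+Cn4^{-q\beta_l}$ by (12). These bounds sum to at most $C\log^2n+Cn\epsilon_n^2$.

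If $q<L_l$, put $q'=\lfloor\sqrt q\rfloor$ and $J_r=(L_r-q+q')_+$. Then

$$|J|\le|L|-q+q',\qquad q+J_r\ge L_r+q',\qquad2^{q'}=n^{o(1)}.$$

Since $\alpha_m\asymp4^{sq}$, we have $\alpha_m2^{|J|}\le n^{1+o(1)}\epsilon_n^{2-\kappa}\le n$. We can therefore choose $0\le\nu\le\log_2n$ with $2^\nu\asymp n/(\alpha_m2^{|J|})$. This gives $n\tau_0\asymp n/\alpha_m$ and, for $j\ne0$,

$$n\tau_j\asymp\min\Big\{\frac{n\bar v_j}{\alpha_m2^{|j|}},\ 2^{|J-j|^2+|J-j|}\Big\}.$$

The logarithmic terms in (15) total at most

$$C\log n+C\sum_{j\le J}2^{|j|}(1+|J-j|^2)\le C\log n+C2^{|J|}.$$

The terms involving $w$ total at most

$$n\sum_{j\not\le J}\|w_{(j)}\|^2+Cn\sum_{j\le J}2^{-|J-j|^2}\|w_{(j)}\|^2+C\sum_{j\le J}\bar v_j^{-1}\alpha_m2^{|j|}\|w_{(j)}\|^2.\tag{16}$$

By (12), and by (11) with $r=l$, the first two terms are at most $Cn\epsilon_n^24^{-q'\beta_*}$.

For the third term fix $j\le J$. Let $t$ be the largest value of $(q+j_r)/L_r$ over the $r$ with $r=l$ or $j_r\ge1$. Then $t\le1+o(1)$, $q+|j|\le t|L|$ and $q\le tL_l$. Also $\|w_{(j)}\|^2\le C\epsilon_n^{2t}$ by (11). Hence

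$$\alpha_m2^{|j|}\|w_{(j)}\|^2\le C2^{(2s-1)q}\,2^{q+|j|}\,\epsilon_n^{2t}\le C(n\epsilon_n^{4-\kappa})^t\le n^{o(1)}\max(1,n\epsilon_n^{4-\kappa})\le n^{1-c}\epsilon_n^2.$$

The factors $\bar v_j^{-1}$ and the number of pairs $(m,j)$ are bounded by powers of $\log n$. So the third terms of (16) sum over $m$ to $o(n\epsilon_n^2)$.

The other terms sum to at most

$$C\log^2n+Cn\epsilon_n^2\sum_{q\ge0}\big(2^{-q+q'}+4^{-q'\beta_*}\big)\le Cn\epsilon_n^2.\qquad\diamond$$

### 5.3 The risk at one level

Put $\zeta=\epsilon_n/\log n$.

**Lemma 4** *For $m\le M_n$, $\mathcal R_m\le C(\rho_m+\zeta^2+1/n)$.*

*Proof.* Let $\Delta=W-w$, and expand the negative log likelihood ratio as

$$\ell(W)=\sum_i\log\frac{\Phi(w(X_i))}{\Phi(W(X_i))}=-\sum_i\psi(w(X_i))\Delta(X_i)+\sum_iD_i,\tag{17}$$

where $0\le D_i\le\Delta(X_i)^2/2$. By (4) and (2), for fixed $W$,

$$\mathrm E^\star e^{-\ell(W)}=1,\qquad\mathrm E^\star\ell(W)\le nb\|\Delta\|^2/2.\tag{18}$$

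Let $K_n=n\sqrt{\epsilon_n}$, and call $J$ *small* if $2^{|J|}\le K_n$.

*Step 1: a good event.* Let $\tilde w=\prod_rV_{r,T_r}w$ with $T_r=\lceil\zeta^{-1/\beta_r}\rceil$. This polynomial is of level $m$ and has at most $C\zeta^{-1/\bar\beta}\le K_n$ frequencies. By (10), $\|w-\tilde w\|_\infty\le C\zeta$.

For small $J$, let $\mathcal E_J$ be the space of real trigonometric polynomials whose frequencies either occur in $\tilde w$ or have the form $2^qk$ with $|k_r|\le32d\,2^{J_r}$ for all $r$. Its dimension $K$ is at most $CK_n$. Define

$$\langle g,g'\rangle_n=\frac1n\sum_i\frac{g(X_i)g'(X_i)}{f^\star(X_i)}.$$

In an orthonormal basis of $\mathcal E_J$, the matrix of this form has mean $I_K$. It is a sum of independent positive semidefinite matrices of norm at most $bK/n$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), it differs from $I_K$ by more than $\delta\in(0,1)$ in operator norm with probability at most $2K\exp\{-\delta^2n/(3bK)\}$.

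There are at most $C\log^dn$ small $J$. So there is an event $\Omega$, of probability at least $1-n^{-2}$, on which

$$|\langle g,g'\rangle_n-\langle g,g'\rangle|\le\tfrac1{24}\|g\|\|g'\|\qquad\text{for all small }J\text{ and all }g,g'\in\mathcal E_J.\tag{19}$$

The function $u=W-\tilde w$ lies in $\mathcal E_J$. Hence on $\Omega$, for small $J$,

$$\sum_i\Delta(X_i)^2\le Cn(\|\Delta\|^2+\zeta^2).\tag{20}$$

*Step 2: the remainders.* The loss $-\log\Phi$ is strongly convex only on left half-lines. We use the fact that a function of level $m$ has half of its squared norm in its negative part.

Let $c_0>0$ be the infimum of $-\psi'$ on $(-\infty,B+1]$. As a function of $y=\Delta(X_i)$, the remainder $D_i$ is at least $c_0y^2/2$ for $y\le1$, and has slope at least $c_0$ for $y\ge1$. Therefore

$$D_i\ge t\Delta(X_i)-t^2/(2c_0)\qquad\text{for all }t\le c_0.\tag{21}$$

Let $V=\prod_rV_{r,2^{q+J_r+1}}$, so that $VW=W$. Let $F$ be the Fejér operator with multiplier $\prod_r\{1-|k_r|/(32d\,2^{q+J_r})\}_+$. It preserves positivity, and its multiplier is at least $7/8$ wherever that of $V$ is nonzero. With $u_-=\max(-u,0)$, put

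$$g=u-Vu=V\tilde w-\tilde w,\qquad z=2g-Fu_-.$$

Then $z\le2\|g\|_\infty\le C$ everywhere, and $\|z\|\le3\|u\|$. Also $z\in\mathcal E_J$, because $u_-$ has spectrum in $2^q\mathbb Z^d$.

Since $u$ is of level $m$, $\|u_-\|^2=\|u\|^2/2$. The bounds on the multipliers give $\langle g,u\rangle\ge\|g\|^2$ and $\|u-Fu\|\le\|u\|/8+\|g\|$. Hence

$$\langle z,u\rangle=2\langle g,u\rangle+\|u_-\|^2+\langle u_-,u-Fu\rangle\ge2\|g\|^2+\tfrac38\|u\|^2-\|u\|\|g\|\ge\tfrac14\|u\|^2.$$

On $\Omega$, for small $J$, (19) now gives $\langle z,u\rangle_n\ge\|u\|^2/8$ and $\langle z,z\rangle_n\le10\|u\|^2$. Apply (21) with $t=\eta z(X_i)/f^\star(X_i)$, where $\eta>0$ is a sufficiently small constant. We obtain

$$\frac1n\sum_iD_i\ge\eta\big(\tfrac18\|u\|^2-C\zeta\|u\|\big)-C\eta^2\|u\|^2\ge c\|\Delta\|^2-C\zeta^2.\tag{22}$$

*Step 3: the linear term.* Decompose each $X_i$ into $(O_i,\sigma_i)$ as in (3). Then

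$$\sum_i\psi(w(X_i))\Delta(X_i)=\sum_i\omega_i\Delta(O_i),\qquad\omega_i=\sigma_i\psi(\sigma_iw(O_i)).$$

Given the $O_i$, the $\omega_i$ are independent and bounded by a constant. They are centered, because $\Phi(x)\psi(x)=\Phi(-x)\psi(-x)$.

For each $J$, the vectors $(\Delta(O_i))_{i\le n}$ lie in a subspace of $\mathbb R^n$ of dimension at most $C2^{|J|}$. Let $\xi_J$ be the Euclidean norm of the projection of $\omega$ on it. The linear term is at most $\xi_J\{\sum_i\Delta(X_i)^2\}^{1/2}$ in absolute value.

Conditionally on the $O_i$, Hoeffding's lemma bounds the mean of $e^{a\cdot\omega}$ by $e^{Ca\cdot a}$. Average this over an isotropic Gaussian vector $a$ in the subspace, with a small fixed variance. The result is $\mathrm E^\star e^{c\xi_J^2}\le\exp(C2^{|J|})$. Summing over $J$ shows that, for a large constant $C'$, the variable $\Xi=\sup_J(\xi_J^2-C'2^{|J|})_+$ has $\mathrm E^\star\Xi\le C$.

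Combining this with (17), (20) and (22), we find that on $\Omega$, for small $J$,

$$n\|\Delta\|^2\le C\{\ell(W)_++2^{|J|}+\Xi+n\zeta^2\}.\tag{23}$$

*Step 4: the posterior.* This step uses a change of measure of the kind developed by Zhang (2006). Write $d\hat\Pi_m=e^{R-\ell}d\Pi_m$. By Jensen's inequality,

$$R=-\log\Pi_me^{-\ell}\le Q_m\ell+\mathcal K(Q_m,\Pi_m).\tag{24}$$

So $\mathrm E^\star R\le Cn\rho_m$ by (18). For $\Psi=\ell_++2^{|J|}/2$ we have

$$\hat\Pi_m\Psi\le\log\hat\Pi_me^\Psi\le R+\log\Pi_m\big[e^{2^{|J|}/2}(1+e^{-\ell})\big].$$

Taking expectations and using (18) gives $\mathrm E^\star\hat\Pi_m\Psi\le Cn\rho_m+C$. By (23), the contribution to $\mathcal R_m$ from $\Omega$ and small $J$ is at most $C(\rho_m+\zeta^2+1/n)$.

The law $Q_m$ is concentrated on a small $J$, and $\rho_m\le C\epsilon_n^2$. On $\Omega$, (17), (20), (24) and the Cauchy–Schwarz inequality therefore give $R\le Cn\epsilon_n$. By (18), the contribution from $\Omega$ and the other $J$ is at most

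$$e^{Cn\epsilon_n}\,\Pi_m\big[\|\Delta\|^2\,1\{2^{|J|}>K_n\}\big]\le Ce^{Cn\epsilon_n-K_n/2}\le1/n.$$

Finally, (13) bounds the contribution from the complement of $\Omega$ by $C/n$. $\diamond$

*Proof of Theorem 4.* By (14) and Lemmas 3 and 4,

$$\sum_m\mathcal R_m\le C\epsilon_n^2+C(\zeta^2+1/n)\log n\le C\epsilon_n^2.$$

The claim follows from (9). $\diamond$

## 6 Discussion

The jumps of a Polya tree come from conditioning on coarse digits first. They are not a consequence of beta marginals or of independent levels. Once the levels may be dependent inside, as Nieto-Barajas and Müller proposed, the order can be reversed. The result is a translation invariant prior whose posterior splits into independent probit regressions. For suitable $\alpha_m$ it has smooth densities and optimal rates.

Some features of the PT are lost. The iPT matches the PT law of the density at each point, but we do not claim that it matches the law of the probabilities of dyadic intervals. With continuous densities it cannot be tail free in the classical sense, so the weak consistency at every distribution that tail free priors enjoy (Freedman, 1963) is not inherited. We prove nothing about singular distributions or densities of infinite entropy.

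Theorem 4 requires periodicity and a positive lower bound. On $\mathbb R^d$ these are conditions on the tails of the true density relative to the centering density. Also, although no location is special, the subgroups $G_m$ still shape the dependence. The first level compares $x$ with $x+h_1$, so a sharp feature may influence the estimate half a period away.

Finally, the formulas of Theorem 2 involve Gaussian orthant probabilities and an average over $\theta_m$, which require numerical evaluation. The levels can be handled in parallel by methods for probit regression. We have not studied the running time or the small-sample behavior of such an implementation.
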